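# A Short Proof of the Set-Based Value Function Characterization of Stabilization Domains under Local $\ell_p$-Stabilizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Serry, Sivaranjani, and Liu characterized the domain of stabilization (DOS) of a discrete-time system by two value functions defined on compact sets. They assume continuous dynamics, a compact input set, and a compact controlled invariant target that is locally $\ell_p$-stabilizable. Their running cost is continuous and comparable to a power $\bar p\ge p$ of the distance to the target. In this setting, we give a short, self-contained proof of the characterization and of the accompanying continuity, blowup, and uniqueness theorems. The proof rests on one observation: once a term of the defining series falls below a fixed threshold, the remaining terms are dominated by a fixed summable sequence. This identifies the DOS. It also shows that the truncations of the bounded value function converge uniformly over all nonempty compact sets, so the boundary of the DOS needs no separate analysis.

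## I. Introduction

The domain of stabilization (DOS) of a control system consists of the states from which some admissible input makes the trajectory approach a given target. Zubov's method describes such a domain as a sublevel set of a function that solves a Bellman-type equation. Camilli, Grüne, and Wirth [1] developed the method for continuous-time control systems. Xue, Zhan, and Li [2] treated perturbed discrete-time systems. In both works, the equation contains an optimization over the inputs.

Serry, Fitzsimmons, and Liu [3] removed this explicit optimization, for robust domains of attraction, by defining the value function on compact sets. Serry, Sivaranjani, and Liu [4] adapted the construction to stabilization. Their value function $\mathcal V$ sums the least running cost over each successive reachable set, and its bounded version is $\mathcal W=1-e^{-\mathcal V}$. Their main theorem [4, Thm. 2] says that, for a locally $\ell_p$-stabilizable target, a state $x$ lies in the DOS exactly when $\mathcal V(\{x\})<\infty$. They extend this to compact sets and prove continuity and uniqueness results. The sequel [5, Thm. 1] collects these statements in a nine-part theorem and refers to [4] for the proofs. We know of no other proof.

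This note proves all nine parts under the hypotheses of [4], without using any lemma from [3] or [4]. There are three simplifications.

1. *Characterization.* In [4], inputs are concatenated three times: once for each inclusion and once more for general sets. The argument also invokes compactness of reachable sets. We use one concatenation to show that membership in the DOS and finiteness of $\mathcal V$ are both equivalent to a threshold condition. No compactness or continuity is needed.
2. *Continuity.* In [4], continuity of $\mathcal W$ comes from two theorems. One is a perturbation argument for $\mathcal V$ that uses openness of the DOS. The other is a blowup theorem, proved with hitting times and subsequences. We replace both by a uniform bound on the truncation error of $\mathcal W$. Continuity of $\mathcal V$, blowup, and openness then follow at once.
3. *Uniqueness.* In [4], uniqueness of $\mathcal W$ requires an auxiliary bound, a logarithmic substitution, and three cases. We iterate the equation for $1-w$ and take a limit.

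The basic ingredients are not new. Switching to a locally stabilizing input near the target, and charging a fixed cost for time spent away from it, are standard in Zubov's method [1], and both appear in [4]. Iteration of the functional equation is used in [2] and [4]. Our contribution is the shorter route through Lemma 1 and the uniform estimate (6), which we have not seen stated for these value functions.

Section II fixes notation, and Section III states the hypotheses. Section IV contains the proofs, and Section V concludes.

## II. Notation and Preliminaries

We write $\mathbb R_+$ and $\mathbb Z_+$ for the nonnegative reals and integers. Fix a norm on $\mathbb R^n$ with closed unit ball $\mathbb B_n$, and put $\operatorname{dist}(x,Y):=\inf_{y\in Y}\|x-y\|$. The space $\mathcal K(\mathbb R^n)$ of nonempty compact subsets of $\mathbb R^n$ carries the Hausdorff metric $\mathbf d_{\mathrm H}$. Thus $\mathbf d_{\mathrm H}(X,Y)\le\delta$ means that each point of either set is within $\delta$ of a point of the other. The $k$th iterate of a map $G$ is written $G^k$. We set $e^{-\infty}:=0$.

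## III. Problem Formulation

Let $f\colon\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ be continuous, and let $U\in\mathcal K(\mathbb R^m)$. A *trajectory from $X$* is a sequence $(x_k)_{k\in\mathbb Z_+}$ with $x_0\in X$ and

$$
x_{k+1}=f(x_k,u_k),\qquad u_k\in U. \tag{1}
$$

The reachable set $\mathcal R(X,k)$ consists of the values $x_k$ of all trajectories from $X$. The map $F(X):=f(X\times U)$ sends $\mathcal K(\mathbb R^n)$ into itself. Since each input can be chosen independently of the earlier ones, $\mathcal R(X,k)=F^k(X)$.

The target $\mathcal A\in\mathcal K(\mathbb R^n)$ is controlled invariant: each $x\in\mathcal A$ has an input $u\in U$ with $f(x,u)\in\mathcal A$. Its DOS is

$$
\mathcal D_{\mathcal A}:=\{x\in\mathbb R^n \mid \operatorname{dist}(x_k,\mathcal A)\to0\text{ for some trajectory with }x_0=x\}.
$$

**Assumption 1.** There are $r,p>0$ and numbers $\mu_j\ge0$ with $\sum_j\mu_j^p<\infty$ such that every $x$ with $\operatorname{dist}(x,\mathcal A)\le r$ is the initial state of a trajectory satisfying

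$$
\operatorname{dist}(x_j,\mathcal A)\le\mu_j,\qquad j\in\mathbb Z_+.
$$

Local $\ell_p$-stabilizability [4, Assumption 1] implies this assumption. Indeed, it provides such trajectories with the bound $M\lambda(\operatorname{dist}(x,\mathcal A),j)$, where $\lambda$ is nondecreasing in its first argument and $\sum_j\lambda(r,j)^p<\infty$. One can therefore take $\mu_j=M\lambda(r,j)$. We do not need the other conditions that [4] places on $\lambda$.

## IV. Value Functions

As in [4], fix constants $\underline\alpha,\overline\alpha>0$ and $\bar p\ge p$, and a continuous running cost $\alpha\colon\mathbb R^n\to\mathbb R_+$ with

$$
\underline\alpha\operatorname{dist}(x,\mathcal A)^{\bar p}\le\alpha(x)\le\overline\alpha\operatorname{dist}(x,\mathcal A)^{\bar p},\qquad x\in\mathbb R^n. \tag{2}
$$

For $X\in\mathcal K(\mathbb R^n)$, put $\Psi(X):=\inf_{y\in X}\alpha(y)$ and

$$
\psi_k(X):=\Psi(\mathcal R(X,k))=\inf\{\alpha(x_k)\mid (x_j)\text{ is a trajectory from }X\}. \tag{3}
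$$

Each $\psi_k(X)$ is finite and nonnegative. The value functions are

$$
\mathcal V(X):=\sum_{k=0}^\infty\psi_k(X),\qquad \mathcal W(X):=1-e^{-\mathcal V(X)}. \tag{4}
$$

Define a threshold and a dominating sequence, both independent of $X$, by

$$
c:=\underline\alpha\,r^{\bar p}>0,\qquad b_j:=\overline\alpha\,\mu_j^{\bar p}.
$$

Since $\mu_j\to0$ and $\bar p\ge p$, we have $\mu_j^{\bar p}\le\mu_j^p$ for large $j$. Hence $\sum_jb_j<\infty$.

**Lemma 1 (Threshold).** Let $X\in\mathcal K(\mathbb R^n)$ and $K\in\mathbb Z_+$. If $\psi_K(X)<c$, then $X\cap\mathcal D_{\mathcal A}\ne\emptyset$ and

$$
\psi_{K+j}(X)\le b_j,\qquad j\in\mathbb Z_+. \tag{5}
$$

*Proof.* By (3), some trajectory from $X$ has $\alpha(x_K)<c$, so $\operatorname{dist}(x_K,\mathcal A)<r$ by (2). Keep this trajectory up to time $K$, and continue from $x_K$ as in Assumption 1. The resulting trajectory satisfies $\operatorname{dist}(x_{K+j},\mathcal A)\le\mu_j\to0$. Thus $x_0\in\mathcal D_{\mathcal A}$, and $\psi_{K+j}(X)\le\alpha(x_{K+j})\le b_j$. ∎

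The main theorem of [4] and its extension to sets [4, Lemma 5] follow together.

**Theorem 2 (Characterization of the DOS).** Under the hypotheses of Section III and (2), the following are equivalent for $X\in\mathcal K(\mathbb R^n)$:

- (a) $X\cap\mathcal D_{\mathcal A}\ne\emptyset$;
- (b) $\mathcal V(X)<\infty$, that is, $\mathcal W(X)<1$;
- (c) $\psi_K(X)<c$ for some $K\in\mathbb Z_+$.

In particular,

$$
\mathcal D_{\mathcal A}=\{x\mid\mathcal V(\{x\})<\infty\}=\{x\mid\mathcal W(\{x\})<1\}.
$$

*Proof.* Each of (a) and (b) forces $\psi_k(X)\to0$, and hence (c). For (a), this follows from (3) and the upper bound in (2). For (b), it holds because the series converges. Conversely, (c) gives both (a) and (b) by Lemma 1. ∎

### A. Properties of the Value Functions

**Lemma 3 (Elementary properties).** Let $X,Y\in\mathcal K(\mathbb R^n)$.

1. If $X\subseteq Y$, then $\mathcal V(X)\ge\mathcal V(Y)$ and $\mathcal W(X)\ge\mathcal W(Y)$.
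2. Both $\mathcal V(X)$ and $\mathcal W(X)$ vanish if $X$ meets $\mathcal A$, and both are positive otherwise.
3. Each $\psi_k$ is continuous on $\mathcal K(\mathbb R^n)$.

*Proof.* 1) Enlarging $X$ cannot increase the infimum in (3).

2) If $X$ meets $\mathcal A$, controlled invariance gives a trajectory from $X$ that stays in $\mathcal A$, so every $\psi_k(X)$ vanishes. Otherwise $\psi_0(X)=\min_X\alpha>0$.

3) The cost $\alpha(x_k)$ is a continuous function $g(x_0,\mathbf u)$ of the initial state and the first $k$ inputs, and $\psi_k(X)=\inf_{X\times U^k}g$. Fix $X$ and $\varepsilon>0$. On the compact set $(X+\mathbb B_n)\times U^k$, the function $g$ is uniformly continuous. Choose $\delta\in(0,1]$ so that $|g(x,\mathbf u)-g(y,\mathbf u)|\le\varepsilon$ there whenever $\|x-y\|\le\delta$. Then $\mathbf d_{\mathrm H}(X,Y)\le\delta$ implies $|\psi_k(X)-\psi_k(Y)|\le\varepsilon$. ∎

Write $\mathcal V_N:=\sum_{k<N}\psi_k$ and $\mathcal W_N:=1-e^{-\mathcal V_N}$ for the truncations to $N$ terms. The next result contains [4, Thms. 7–9].

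**Theorem 4 (Continuity and blowup).** Under the hypotheses of Theorem 2, for every $X\in\mathcal K(\mathbb R^n)$ and every integer $N\ge1$,

$$
0\le\mathcal W(X)-\mathcal W_{2N}(X)\le\max\Big\{e^{-cN},\ \sum_{j>N}b_j\Big\}. \tag{6}
$$

The maps $\mathcal W\colon\mathcal K(\mathbb R^n)\to[0,1]$ and $\mathcal V\colon\mathcal K(\mathbb R^n)\to[0,\infty]$ are continuous. In particular:

- $\mathcal V$ is finite and continuous on the compact sets that meet $\mathcal D_{\mathcal A}$;
- $\mathcal V(X_i)\to\infty$ whenever $X_i\to X$ and $X\cap\mathcal D_{\mathcal A}=\emptyset$;
- $\mathcal D_{\mathcal A}$ is open.

*Proof.* If $\psi_k(X)\ge c$ for all $k<N$, then

$$
1-e^{-cN}\le\mathcal W_{2N}(X)\le\mathcal W(X)\le1.
$$

Otherwise (5) holds for some $K<N$. Since $s\mapsto1-e^{-s}$ is increasing and $1$-Lipschitz on $\mathbb R_+$,

$$
0\le\mathcal W(X)-\mathcal W_{2N}(X)\le\sum_{k\ge2N}\psi_k(X)\le\sum_{j\ge2N-K}b_j\le\sum_{j>N}b_j.
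$$

This proves (6). Thus $\mathcal W$ is the uniform limit of the functions $\mathcal W_{2N}$, which are continuous by Lemma 3, so $\mathcal W$ is continuous. So is $\mathcal V$, because $s\mapsto1-e^{-s}$ is a homeomorphism of $[0,\infty]$ onto $[0,1]$. The three listed statements now follow from Theorem 2, using for the last one that $x\mapsto\{x\}$ is an isometry. ∎

### B. Characterizing the Value Functions: Bellman-Type Equations

Put $\xi:=1-e^{-\Psi}$ and $\beta:=e^{\Psi}-1$. The equations studied in [4], posed for all $X\in\mathcal K(\mathbb R^n)$, are

$$
v(X)=\Psi(X)+v(F(X)), \tag{7}
$$

$$
w(X)-w(F(X))=\xi(X)\,\big(1-w(F(X))\big), \tag{8}
$$

$$
w(X)-w(F(X))=\beta(X)\,\big(1-w(X)\big). \tag{9}
$$

Both (8) and (9) are rearrangements of

$$
1-w(X)=e^{-\Psi(X)}\big(1-w(F(X))\big). \tag{10}
$$

We say that a function $h$ on $\mathcal K(\mathbb R^n)$ satisfies the *limit condition* if $h(F^N(X))\to0$ as $N\to\infty$ for every $X$ that meets $\mathcal D_{\mathcal A}$. The next result contains [4, Thms. 10, 11, 13, and 14].

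**Theorem 5 (Equations and uniqueness).** Assume the hypotheses of Theorem 2.

1. $\mathcal V$ solves (7), $\mathcal W$ solves (8) and (9), and both satisfy the limit condition.
2. If $v\colon\mathcal K(\mathbb R^n)\to\mathbb R\cup\{\infty\}$ solves (7) and satisfies the limit condition, then $v(X)=\mathcal V(X)$ whenever $X$ meets $\mathcal D_{\mathcal A}$.
3. If a bounded $w\colon\mathcal K(\mathbb R^n)\to\mathbb R$ solves (8) or (9) and satisfies the limit condition, then $w=\mathcal W$.

*Proof.* 1) Since $\psi_k=\Psi\circ F^k$, we have $\mathcal V(F^N(X))=\sum_{k\ge N}\psi_k(X)$. The case $N=1$ gives (7), and exponentiating gives (10). If $X$ meets $\mathcal D_{\mathcal A}$, these tails tend to zero by Theorem 2. This yields the limit condition for both functions.

2) Iterating (7) gives $v(X)=\mathcal V_N(X)+v(F^N(X))$. Let $N\to\infty$.

3) Iterating (10) gives

$$
1-w(X)=e^{-\mathcal V_N(X)}\big(1-w(F^N(X))\big).
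$$

The first factor tends to $e^{-\mathcal V(X)}$. If $X$ meets $\mathcal D_{\mathcal A}$, the second factor tends to $1$. Otherwise $e^{-\mathcal V(X)}=0$ by Theorem 2, and the second factor is bounded. Either way, $1-w(X)=e^{-\mathcal V(X)}$. ∎

For completeness, we also prove the one remaining theorem of [4], its control Lyapunov criterion [4, Thm. 15]. The argument is a condensed form of the one given there.

**Theorem 6 (Control Lyapunov property).** In addition to the hypotheses of Theorem 2, let $\rho\colon\mathbb R^n\to\mathbb R_+$ be continuous and let $\phi,\Gamma\colon\mathbb R_+\to\mathbb R_+$ be nondecreasing. Suppose that

$$
\alpha(x)=\phi(\rho(x)),\qquad\inf_{u\in U}\rho(f(x,u))=\Gamma(\rho(x)),\qquad x\in\mathbb R^n.
$$

Then each $x\in\mathcal D_{\mathcal A}\setminus\mathcal A$ has an input $u\in U$ with $\mathcal V(\{f(x,u)\})<\mathcal V(\{x\})$ and $\mathcal W(\{f(x,u)\})<\mathcal W(\{x\})$.

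*Proof.* Since $U$ is compact, the infimum is attained at some $u_x$. By induction and monotonicity of $\Gamma$, every trajectory satisfies $\rho(x_k)\ge\Gamma^k(\rho(x_0))$. Equality holds when the input $u_{x_k}$ is used at each step. Hence

$$
\mathcal V(\{x\})=\sum_{k\ge0}\phi\big(\Gamma^k(\rho(x))\big),\qquad x\in\mathbb R^n.
$$

Applying this formula at $x$ and at $f(x,u_x)$ gives $\mathcal V(\{x\})=\alpha(x)+\mathcal V(\{f(x,u_x)\})$. For $x\in\mathcal D_{\mathcal A}\setminus\mathcal A$, the left side is finite and $\alpha(x)>0$. This proves the first inequality, and (4) gives the second. ∎

## V. Conclusion

Under local $\ell_p$-stabilizability, the characterization of the DOS in [4] follows from the threshold bound (5). That bound is also the only place where stabilizability enters the proofs of continuity, blowup, and uniqueness. As a by-product, estimate (6) controls the error from truncating the horizon, uniformly over all initial sets. It does not cover the additional errors caused by sampled reachable sets and neural approximation in [4] and [5].

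## References

[1] F. Camilli, L. Grüne, and F. Wirth, "Control Lyapunov functions and Zubov's method," *SIAM J. Control Optim.*, vol. 47, no. 1, pp. 301–326, 2008.

[2] B. Xue, N. Zhan, and Y. Li, "Robust regions of attraction generation for state-constrained perturbed discrete-time polynomial systems," arXiv:1810.11767.

[3] M. Serry, M. Fitzsimmons, and J. Liu, "Safe and robust domains of attraction for discrete-time systems: A set-based characterization and certifiable neural network estimation," arXiv:2603.03082, 2026.

[4] M. Serry, S. Sivaranjani, and J. Liu, "Set-based value function characterization and neural approximation of stabilization domains for input-constrained discrete-time systems," arXiv:2604.00305, 2026.

[5] S. Hamilton, M. Serry, S. Sivaranjani, and J. Liu, "Certified stabilization of nonlinear discrete-time systems with input and state constraints via set-based value functions and physics-informed neural networks," arXiv:2612.38139, 2026.
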